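# Two observations per curve determine the transformation only logarithmically when the number of clusters is unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semiparametric mixed normal transformation model clusters non-Gaussian curves while leaving both a monotone transformation and the number of clusters unspecified. We ask how accurately the transformation can be estimated uniformly over such models. We assume uniformly distributed observation times, error variances bounded below, sub-Gaussian transformed responses and mean-square Hölder latent curves. Error is measured on a central range, up to location and scale. With two observations on each of $n$ curves and at most $C$ clusters, where $C\ge17$, every estimator has worst-case error at least of order $n^{-3/\sqrt C}(\log n)^{-1/2}$. With no bound on $C$, the minimax rate is exactly $(\log n)^{-1/2}$. The lower bound needs only constant mean curves and error variances between 0.99 and 1.01. A polynomial rate, uniform in $C$, is restored by a third observation per curve, or by an error variance common to all clusters.

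**KEYWORDS**

functional clustering, location-scale mixture, minimax lower bound, sparse functional data, transformation model

## 1 | INTRODUCTION

Longitudinal studies often record each subject's curve at only a few times, and Gaussian mixtures are a standard way to group such curves (James and Sugar, 2003). A skewed response can then be mistaken for several clusters (Bauer and Curran, 2003). Zhong *et al.* (2021) addressed this with the semiparametric mixed normal transformation (SMINT) model, in which an unknown increasing function $H$ turns the responses into a mixture of Gaussian processes. Each cluster has its own mean, eigenfunctions and error variance. Their Theorems 1 and 2 give consistency for the number of clusters and for $H$ when the true number of clusters is fixed. They state no rate for $H$.

In related models the transformation is comparatively easy to estimate. Horowitz (1996) obtained the rate $n^{-1/2}$ in regression. Horowitz and Lee (2004) obtained polynomial rates from two durations per subject with arbitrary subject-specific location effects. Among transformation mixtures, Jiang *et al.* (2022) added covariates, and Zhang *et al.* (2026) proved clustering guarantees in high dimensions while leaving global identifiability open.

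Slow rates are familiar for the *mixing distribution*. They deteriorate with the number of components (Heinrich and Kahn, 2018; Wu and Yang, 2020) and are logarithmic in Gaussian deconvolution (Fan, 1991). Infinite location-scale mixtures may not be identifiable at all (Le *et al.*, 2026; Nguyen and Nguyen, 2026). These results involve no transformation, and they do not imply that $H$ is hard to estimate. Indeed, with a common error variance the mixing distribution still poses a deconvolution problem, yet we obtain a polynomial rate for $H$.

We show that cluster-specific error variances change the answer. Under the conditions of Section 4, with two observations per curve and no bound on the number of clusters, the minimax rate for $H$ is $(\log n)^{-1/2}$. Thus consistency can be made uniform in the number of clusters, but no method can strengthen it to a uniform polynomial rate. We know of no earlier bound of this kind for the transformation. The proofs use classical tools, which are credited where they appear.

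Section 2 specifies the model and the loss, and Section 3 defines an estimator. Section 4 states the lower and upper bounds, and Section 5 discusses their limits. All proofs are in the Supporting Information that follows the references.

## 2 | SEMIPARAMETRIC MIXED NORMAL TRANSFORMATION MODEL

There are $n$ independent subjects. Subject $i$ belongs to cluster $g$ with probability $\pi_g$, and in that case

$$
H(Y_{ij})=W_i(t_{ij})+\sigma_g\varepsilon_{ij},\qquad
W_i(t)=\mu_g(t)+\sum_{k=1}^{K_g}\xi_{gik}\phi_{gk}(t),\qquad j=1,\dots,m. \tag{2.1}
$$

The scores $\xi_{gik}$ are centered normal, the errors $\varepsilon_{ij}$ are standard normal, and the times $t_{ij}$ are uniform on $[0,1]$. All are independent. We observe the pairs $(t_{ij},Y_{ij})$. The function $H$ is an increasing bijection of $\mathbb R$, and the number of clusters is finite. As in the data analysis of Zhong *et al.* (2021), $K_g=0$ is allowed.

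The location and scale of $H$ are conventions, so we use the loss

$$
L(\widehat H,H)=\inf_{a,b\in\mathbb R}\ \sup_{y:\,|H(y)|\le1}|a\widehat H(y)+b-H(y)|. \tag{2.2}
$$

It never exceeds 1.

## 3 | ESTIMATION

Two observations at nearby times are almost replicates. For $\theta=(\mu,\sigma)$, write $\Phi_\theta(x)=\Phi\{(x-\mu)/\sigma\}$, where $\Phi$ and $\varphi$ denote the standard normal distribution function and density. For a random subject, let $\theta(t)=(W(t),\sigma_g)$. With $t,t'$ independent and uniform, and $x_j=H(y_j)$, define

$$
F_2(y)=E\{\Phi_{\theta(t)}(x_1)\Phi_{\theta(t)}(x_2)\},\qquad
F_3(y)=E\{\Phi_{\theta(t)}(x_1)\Phi_{\theta(t)}(x_2)\Phi_{\theta(t')}(x_3)\}.
$$

Divide $[0,1]$ into $J=\lceil n^{1/(4r+1)}\rceil$ equal cells, where $r$ is the exponent in (C3) below. For $d=2$ or $3$, put

$$
\widehat F_d(y)=\frac Jn\sum_{i=1}^n I(t_{i1},t_{i2}\text{ share a cell})\prod_{j=1}^d I(Y_{ij}\le y_j). \tag{3.1}
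$$

Given a class of models, choose one whose $F_d$ minimizes $\|\widehat F_d-F_d\|_\infty$ to within $1/n$, and let $\widehat H_d$ be its transformation. Choosing from a countable subclass whose functions $F_d$ are dense makes the estimator measurable.

*Remark 1.* This estimator serves to establish what is statistically attainable. We make no claim about its computational cost.

## 4 | LARGE SAMPLE PROPERTIES

Fix $r\in(0,1]$ and $M\ge4$. Let $\mathcal M$ consist of all models (2.1) that satisfy the following conditions.

(C1) $\sigma_g\ge1/2$ for every $g$.

(C2) $E\exp\{H(Y_{ij})^2/M^2\}\le2$.

(C3) $E\{W(s)-W(t)\}^2\le M^2|s-t|^{2r}$ for all $s,t$.

Conditions (C1) and (C2) control the tails and keep the errors from being negligible relative to the response. Condition (C3) relates nearby observations. No bound is placed on $K_g$ or on the number of clusters, and no separation is required. Write $\mathcal M_C$ for the subclass with at most $C$ clusters, and $\mathcal M_=$ for the subclass in which all clusters share one unknown error variance.

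**Theorem 1.** *Let $m=2$. There is an absolute constant $c>0$ such that, for all $n\ge2$ and $C\ge17$,*

$$
\inf_{\widehat H}\sup_{\mathcal M_C}E\,L(\widehat H,H)\ \ge\ \frac{c\,n^{-3/\sqrt C}}{\sqrt{\log n}}.
$$

*The bound already holds over two models with constant means, $K_g=0$ and $0.99\le\sigma_g^2\le1.01$.*

Consequently, any proposed rate $n^{-\gamma}$ fails uniformly over some fixed, finite number of clusters.

The reason is algebraic. A mixture of Gaussian replicates has a density that depends only on $\sum x_j$ and $\sum x_j^2$. In two variables, every symmetric function has this form, so applying a transformation violates no equation. It could violate the positivity of the mixing distribution. We show that positivity can be preserved at an exponentially small cost.

**Theorem 2.** *Let $m=2$. There are positive constants $c,K$, depending only on $r$ and $M$, such that for all $n\ge2$,*

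$$
\frac c{\sqrt{\log n}}\ \le\ \inf_{\widehat H}\sup_{\mathcal M}E\,L(\widehat H,H)\ \le\ \frac K{\sqrt{\log n}}.
$$

*The estimator $\widehat H_2$, computed over $\mathcal M$, attains the upper bound. Both bounds also hold over $\mathcal M_C$ whenever $C\ge\max\{17,(\log n)^2\}$.*

For the upper bound, consider the standardized map $S$ between two latent scales that both fit the data. Unless both mixtures are nearly single normals, $S^2$ and $e^{-S^2}$ are both close to meromorphic functions of order at most two. If they were exactly such functions, $S^2$ would be a quadratic polynomial. A quantitative version of this fact gives the rate without an extra logarithmic factor.

**Theorem 3.** *Let $0<\gamma<r/(8r+2)$.*

*(a) If $m\ge3$, then $\widehat H_3$, computed over $\mathcal M$, satisfies $\sup_{\mathcal M}E\,L(\widehat H_3,H)=O(n^{-\gamma})$.*

*(b) If $m=2$, then $\widehat H_2$, computed over $\mathcal M_=$, satisfies $\sup_{\mathcal M_=}E\,L(\widehat H_2,H)=O(n^{-\gamma})$.*

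When $m=1$, the transformation is not identifiable in $\mathcal M$, because a two-cluster mixture with constant means can be transformed into a single normal. One, two and three observations per curve therefore give, respectively, no consistent estimator, a logarithmic rate and a polynomial rate.

## 5 | CONCLUSION

With two observations per curve, an unrestricted number of clusters with their own error variances can imitate a transformation almost perfectly. Under (C1)–(C3), the resulting minimax error is of order $(\log n)^{-1/2}$. This is a uniform statement, and it does not conflict with faster convergence at a fixed model.

We do not claim that the exponent in Theorem 1 is sharp for fixed $C$, or that the exponent in Theorem 3 is optimal. Our least favorable models may contain rare clusters with means of order $\sqrt{\log n}$. The exact rate under a uniform bound on all cluster means is not determined here.

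## SUPPORTING INFORMATION

Auxiliary notation is local to each appendix. The letters $K$ and $c$ denote large and small positive constants that may change from line to line.

### Appendix A | Proof of Theorem 1

All constants in this appendix are absolute. The first lemma is a local inverse Laplace transform. Its proof uses the saddle-point method of analytic stationary phase (see Sjöstrand, 1982).

**Lemma 1.** *There are $\kappa_0,N_0>0$ with the following property. Let $\psi$ and $A$ be real polynomials in two variables such that $|\psi(\zeta)|\le\kappa_0|\zeta|^2$ and $|A(\zeta)-1|\le\kappa_0|\zeta|$ for complex $|\zeta|\le4$. For $N\ge N_0$, there is a function $w$ on the unit disc of $\mathbb R^2$ with $0<w(\omega)\le KNe^{-N|\omega|^2/4}$ such that, for real $|z|\le1/2$,*

$$
\int_{|\omega|\le1}e^{N\omega\cdot z}w(\omega)\,d\omega=A(z)\,e^{N\{|z|^2/2+\psi(z)\}}\{1+O(e^{-cN})\}. \tag{A.1}
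$$

*Proof.* Let $f=Ae^{N\psi}$, let $\gamma_N$ be the centered normal density on $\mathbb R^2$ with covariance $I_2/N$, and set

$$
w(\omega)=\gamma_N(\omega)\int_{[-1,1]^2}f(\omega+iv)\gamma_N(v)\,dv .
$$

The symmetry $v\mapsto-v$ shows that $w$ is real. The left side of (A.1) equals

$$
e^{N|z|^2/2}\iint f(\omega+iv)\gamma_N(\omega-z)\gamma_N(v)\,dv\,d\omega .
$$

The domain contains the ball $|\omega-z|^2+|v|^2\le1/4$, on which the weight is radial. By the mean value property, that ball contributes $f(z)(1-p)$ to the double integral, where $p=\Pr(\chi_4^2>N/4)=(1+N/8)e^{-N/8}$. The rest contributes at most $2e^{16\kappa_0N}p$. Since $f(z)\ge e^{-\kappa_0N}/2$, (A.1) follows for small $\kappa_0$.

For positivity, put $\Lambda(\zeta)=\psi(\zeta)+\frac12\sum_j(\zeta_j-\omega_j)^2-\frac12|\omega|^2$, so that

$$
w(\omega)=\Big(\frac N{2\pi}\Big)^2\int_{[-1,1]^2}(Ae^{N\Lambda})(\omega+iv)\,dv .
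$$

By Cauchy's estimates, the first three derivatives of $\psi$ are $O(\kappa_0)$ on $|\zeta|\le3$. On the real ball of radius 3, $\Lambda$ therefore has a unique minimizer $\zeta_*=\omega+O(\kappa_0)$, and

$$
-|\omega|^2/2-K\kappa_0\le\Lambda(\zeta_*)\le\Lambda(\omega)\le-|\omega|^2/4 .
$$

Move the contour to $\zeta_*+i[-1,1]^2$, one coordinate at a time. On each connecting piece, one coordinate has imaginary part $\pm1$, so $\operatorname{Re}\Lambda\le\Lambda(\zeta_*)-1/4$ there.

On the new contour, $\Lambda(\zeta_*+iv)-\Lambda(\zeta_*)$ has real part at most $-|v|^2/4$ and equals $-v'\Lambda''(\zeta_*)v/2+O(|v|^3)$. Rescaling $v$ by $N^{1/2}$ gives, uniformly in $\omega$,

$$
w(\omega)=\frac N{2\pi}e^{N\Lambda(\zeta_*)}\big[A(\zeta_*)\{\det\Lambda''(\zeta_*)\}^{-1/2}+O(N^{-1/2})\big].
$$

The bracket lies in $[1/2,2]$ when $\kappa_0$ is small and $N$ is large. ∎

**Step 1: two transformations.** Let $0<b\le b_0\le1/256$, where $b_0$ is a small constant. Put $s=(b/N)^{1/2}$ and $\epsilon=\kappa bs$, with $\kappa$ another small constant. Let $H_0(y)=y$. Let $H_1(y)=y+\epsilon y^2$ for $|y|\le1/s$, continued linearly as a $C^1$ function. Then $1/2\le H_1'\le3/2$.

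For $y\in\mathbb R^2$, write

$$
z=z(y)=\big(s(y_1+y_2),\ s^2(y_1^2+y_2^2)\big),\qquad \tilde z=z\{H_1(y_1),H_1(y_2)\}.
$$

On the box $\mathcal B=\{|y_1|,|y_2|\le1/(10s)\}$ we have $|z|,|\tilde z|\le1/2$. Expressing the third and fourth power sums through the first two gives

$$
\tilde z_1=z_1+\kappa bz_2,\qquad
\tilde z_2=z_2+\kappa b(3z_1z_2-z_1^3)+\tfrac12\kappa^2b^2(z_2^2+2z_1^2z_2-z_1^4).
$$

This is the step that requires $m=2$. Define the polynomials

$$
\psi(z)=\frac{\tilde z_1^2+\tilde z_2^2-z_1^2-z_2^2}2-\frac{\tilde z_2-z_2}{2b},\qquad
A(z)=1+2\kappa bz_1+2\kappa^2b^2(z_1^2-z_2).
$$

For small $\kappa$, they satisfy the hypotheses of Lemma 1 uniformly in $b$. Since $A(z)=H_1'(y_1)H_1'(y_2)$ and $s^{-2}=N/b$, on $\mathcal B$ we have

$$
e^{N|\tilde z|^2/2}\prod_{j=1}^2\varphi\{H_1(y_j)\}H_1'(y_j)
=A(z)e^{N\{|z|^2/2+\psi(z)\}}\prod_{j=1}^2\varphi(y_j). \tag{A.2}
$$

**Step 2: two continuous mixtures.** Obtain $w_0$ from Lemma 1 with this $(\psi,A)$, and $w_1$ with $(\psi,A)=(0,1)$. In model $i\in\{0,1\}$, use the transformation $H_i$ and give the latent pair a density proportional to

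$$
\varphi(x_1)\varphi(x_2)\int_{|\omega|\le1} e^{N\omega\cdot z(x)}w_i(\omega)\,d\omega .
$$

Put $\eta=(Nb)^{1/2}\omega_1$ and $\lambda=1-2b\omega_2$. Then $\varphi(x_1)\varphi(x_2)e^{N\omega\cdot z(x)}=Z(\omega)k_\omega(x)$. Here $k_\omega$ is the density of two independent normals with mean $\eta/\lambda$ and variance $1/\lambda\in[0.99,1.01]$, and

$$
1/2\le Z(\omega)=\lambda^{-1}e^{\eta^2/\lambda}\le2e^{N|\omega|^2/8}.
$$

Taking $z=0$ in (A.1) gives $\int w_i=1+O(e^{-cN})$. Hence the latent density is $\int k_\omega\,dG_i(\omega)$, where the probability measure $G_i$ has density at most $KNe^{-N|\omega|^2/8}$. In particular,

$$
\int e^{N|\omega|^2/16}\,dG_i(\omega)\le K. \tag{A.3}
$$

Because $(\eta/\lambda)^2\le2bN|\omega|^2$, Jensen's inequality shows that a latent coordinate $X$ satisfies

$$
Ee^{X^2/16}\le K^{4b}(1-1.01/4)^{-1/2}\le2 \tag{A.4}
$$

if $b_0$ is small. Thus $\mathcal B$ has probability $1-O(e^{-cN})$ in both models. By (A.1) and (A.2), the two observed densities are proportional on $\mathcal B$ up to a factor $1+O(e^{-cN})$. Their total variation distance is therefore $O(e^{-cN})$.

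**Step 3: finitely many clusters.** We discretize by matching moments, as in Ghosal and van der Vaart (2001). Let $\ell=\lceil\sqrt C\rceil$. For $C\ge17$, we have $\ell(\ell+1)/2+2\le C$. By Carathéodory's theorem, there is a probability measure $G_i'$ on the unit disc, with at most $C$ atoms, that preserves all moments of $G_i$ of degree below $\ell$ and the left sides of (A.3) and (A.4). Its atoms define clusters with constant means and $K_g=0$. The resulting model belongs to $\mathcal M_C$.

For complex $\eta,\lambda$ with $|\lambda-1|\le1/2$, direct integration bounds the $L^1$ norm of the product normal density by $3e^{4|\eta|^2}$. Hence

$$
\|k_{\tau\omega}\|_1\le3e^{N|\omega|^2/16}\qquad\text{for complex }|\tau|\le1/(8\sqrt b).
$$

Expand in $\tau$ and evaluate at $\tau=1$. The terms of degree below $\ell$ are polynomials in $\omega$, so they have equal integrals under $G_i$ and $G_i'$. Cauchy's estimates and (A.3) then give

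$$
\Big\|\int k_\omega\,d(G_i-G_i')\Big\|_1\le K(8\sqrt b)^\ell .
$$

**Step 4: testing.** Take $b=b_0n^{-2/\ell}$, and let $N$ be a large constant times $\log n$. For small $b_0$, the two finite models are within total variation $1/(2n)$ for one subject, and within $1/2$ for the sample. The times carry no information, because the means are constant.

The ratio

$$
\frac{H(1/2)+H(-1/2)-2H(0)}{H(1/2)-H(-1/2)}
$$

is unchanged by nonconstant affine maps of $H$. It equals $0$ at $H_0$ and $\epsilon/2$ at $H_1$, with denominator 1 in both cases. Hence every function $\widehat H$ satisfies $L(\widehat H,H_0)+L(\widehat H,H_1)\ge c\epsilon$. Integrating this against the minimum of the two sample densities shows that one of the two risks is at least $c\epsilon/4$. Finally,

$$
\epsilon=\kappa b^{3/2}N^{-1/2}\ge c\,n^{-3/\sqrt C}(\log n)^{-1/2}.\qquad∎
$$

### Appendix B | Proof of Theorem 2

Throughout this appendix, $R$ is sufficiently large.

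#### B.1 | A lemma on entire functions

We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|u|\le2e\rho$ with $f(0)=1$, and let $0<\eta\le1$. Then, on $|u|\le\rho$ outside finitely many discs whose radii sum to at most $4\eta\rho$,

$$
\log|f(u)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\max_{|v|\le2e\rho}\log|f(v)|. \tag{B.1}
$$

**Lemma 2.** *Fix $K_0,a>0$. Let $U,V,B$ be entire functions such that*

$$
|V(u)|,|B(u)|\le e^{K_0(R+|u|^2)},\qquad |V(0)|,|B(0)|\ge e^{-K_0R}.
$$

*Suppose that the entire function*

$$
\mathcal P=B^2V\{(U/B)'-V'/V+B'/B\}
$$

*satisfies $|\mathcal P|\le e^{-aR^2}$ on $|u|\le aR$. Then, on $[-K_0,K_0]$ outside a set of measure at most $R^{-2}$,*

$$
|\{\log(V/B)\}'''|\le K/R,\qquad |V|,|B|\ge e^{-KR\log R},
$$

*where $K$ depends only on $K_0$ and $a$.*

*Proof.* We show that the zeros of $V$ and $B$ occur in close pairs. Let $\rho_j=2^j\sqrt R$ for $0\le j\le j_*$, where $\rho_{j_*}\in[c_2R/2,c_2R]$, and put $\eta_j=\exp(-c_1R^2/\rho_j^2)$. Define the zones $Z_0=\{|u|\le\rho_0\}$ and $Z_j=\{\rho_{j-1}<|u|\le\rho_j\}$.

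Apply (B.1) with $(\rho_j,\eta_j)$ to $B^2V$, normalized at zero. The maximum on its right side is $O(\rho_j^2)$. Choose $c_1$ small, and then $c_2\le a$ small. We obtain $\eta_j\le10^{-3}$ and $|B^2V|\ge e^{-aR^2/2}$ on $Z_j$, outside open discs whose radii sum to at most $5\eta_j\rho_j$. Retain only those discs that meet $Z_j$, and let $\mathcal U$ be the union of the retained discs over all $j$.

Fix $j\le j_*-2$. Discs of index at most $j+2$ have total diameter at most $d_j=80\eta_{j+2}\rho_j\le0.08\rho_j$. Discs of larger index lie in $|u|>3\rho_j$. Thus a component of $\mathcal U$ that meets $Z_j$ has diameter at most $d_j$ and boundary length at most $\pi d_j$.

On that boundary, $|\mathcal P/(B^2V)|\le e^{-aR^2/2}$, and the integral of $(U/B)'$ is zero. By the argument principle, the numbers of zeros of $V$ and $B$ in the component differ by less than 1, so they are equal. Pair these zeros, counting multiplicity.

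Jensen's formula gives $O(\rho_j^2)$ zeros in $|u|\le\rho_j$. Let $\rho=\rho_{j_*-2}$ and $f\in\{V,B\}$. The mean of $\big|\log|f|\big|$ over $|u|=\rho$ is $O(R^2)$. Differentiating the Poisson–Jensen formula therefore gives, for $|u|\le K_0$,

$$
(\log f)'''(u)=\sum_{f(\zeta)=0,\ |\zeta|<\rho}\frac2{(u-\zeta)^3}+O(1/R).
$$

Adding the partners that lie outside this disc changes the sums by $O(R^2/\rho^3)=O(1/R)$.

For $1\le j\le j_*-2$, each pair with a member in $Z_j$ contributes $O(d_j/\rho_j^4)$ to $\{\log(V/B)\}'''(u)$. The total from these pairs is at most

$$
K\sum_j\frac{\eta_{j+2}}{\rho_j}=\frac KR\sum_j\frac R{\rho_j}\exp\Big\{-\frac{c_1}{16}\Big(\frac R{\rho_j}\Big)^2\Big\}=O(1/R).
$$

There are $O(R)$ pairs with a member in $Z_0$, each at distance at most $d_0\le e^{-cR}$. Their total contribution is $o(1/R)$ unless $u$ is within $R^{-4}$ of one of these zeros. This excludes a set of measure $O(R^{-3})$.

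The lower bounds on $|V|$ and $|B|$ follow from (B.1) with $\rho=\sqrt R$ and $\eta=R^{-4}$. ∎

#### B.2 | Stability with two replicates

Write $P_G(x,y)=\int\Phi_\theta(x)\Phi_\theta(y)\,dG(\theta)$.

**Proposition 1.** *Let $G,\tilde G$ be probability measures on $\mathbb R\times[1/2,\infty)$ under which $E|\theta|^2\le M^2$. Let $T$ be an increasing bijection of $\mathbb R$ such that*

$$
\sup_{x,y}|P_G(x,y)-P_{\tilde G}\{T(x),T(y)\}|\le\delta=e^{-R^2}. \tag{B.2}
$$

*For every bounded interval $I$, there is $K=K(M,I)$ such that, if $R\ge K$, then $T^{-1}$ is within $K/R$ of an affine function on $I$.*

We use the elementary interpolation inequality, valid on an interval of length $l$ for $0\le j<k$,

$$
\|h^{(j)}\|_\infty\le K_k\{l^{-j}\|h\|_\infty+l^{k-j}\|h^{(k)}\|_\infty\}. \tag{B.3}
$$

**Step 1: marginals and two distinct components.** The marginal distribution functions satisfy $\|F-\tilde F\circ T\|_\infty\le\delta$. Their derivatives of each order are uniformly bounded. Their densities are uniformly bounded below on bounded intervals, because $|\theta|\le2M$ with probability at least $3/4$. Chebyshev's inequality bounds their quantiles. Thus, on bounded intervals,

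$$
T^{-1}=F^{-1}\circ\tilde F+O(\delta),\qquad T=\tilde F^{-1}\circ F+O(\delta). \tag{B.4}
$$

The two smooth maps in (B.4) and their derivatives are uniformly bounded there, and their slopes are bounded below. It follows that the conclusion for $T^{-1}$ on all bounded intervals is equivalent to that for $T$. We may therefore interchange $G$ and $\tilde G$.

Cover $\{|\theta|\le\sqrt R,\ \sigma\ge1/2\}$ by $O(R^3)$ disjoint squares of side $1/R$ in the half-plane $\sigma\ge1/2$. Call a square heavy if its mass is at least $R^{-4}$. The mass outside the heavy squares is $O(1/R)$, and some heavy square meets $\{|\theta|\le2M\}$.

If every heavy square is within distance $1/R$ of that one, the marginal is within $O(1/R)$ of a normal distribution function with bounded parameters. If this holds for both measures, the proposition follows from $\|F-\tilde F\circ T\|_\infty\le\delta$.

Otherwise, assume it fails for $G$, and take that square and a heavy square more than $1/R$ away. In each, repeatedly select a quarter of largest mass. This gives limit points $\theta_i=(\mu_i,\sigma_i)$ with

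$$
|\theta_1|\le2M+1,\qquad|\theta_2|\le2\sqrt R,\qquad|\theta_1-\theta_2|\ge1/R.
$$

For every $j\ge0$, each $\theta_i$ lies in a closed square of side $2^{-j}/R$ and mass at least $4^{-j}R^{-4}$.

**Step 2: entire approximations.** The next argument is an approximate form of the inclusion theorem for reproducing kernels (Aronszajn, 1950). Suppose $G(Q)\ge w$, and let $F_Q=\int_Q\Phi_\theta\,dG/G(Q)$. For a signed measure $\nu$ of norm at most 1 on $[-\infty,\infty]$, the Cauchy–Schwarz inequality and (B.2) give

$$
|\nu(F_Q)|\le w^{-1/2}\Big\{\int\nu(\Phi_\theta)^2dG\Big\}^{1/2}
\le w^{-1/2}\Big\{\int\nu(\Phi_\theta\circ T)^2d\tilde G\Big\}^{1/2}+(\delta/w)^{1/2}.
$$

The first term on the right is the support function of the convex set

$$
\Big\{g\circ T:\ g=\int h(\theta)\Phi_\theta\,d\tilde G,\quad \|h\|_{L^2(\tilde G)}\le w^{-1/2}\Big\}.
$$

By the Hahn–Banach theorem, some member of this set is within $2(\delta/w)^{1/2}$ of $F_Q$ in the supremum norm.

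Apply this to the squares around $\theta_i$ for which $2^j\le\delta^{-1/5}$. The map $\theta\mapsto\Phi_\theta$ is Lipschitz in the supremum norm, and $|\Phi_\theta(u)|\le2e^{3(\operatorname{Im}u)^2}$ for complex $u$. We obtain entire functions $G_j$, real on the real axis, with

$$
\|G_j-\Phi_{\theta_i}\circ T^{-1}\|_\infty\le K2^{-j},\qquad |G_j(u)|\le2^{j+1}R^2e^{3(\operatorname{Im}u)^2}.
$$

The three-lines theorem, between heights $0$ and $3\operatorname{Im}u$, yields

$$
|G_{j+1}(u)-G_j(u)|\le K2^{-j/3}R^2e^{9(\operatorname{Im}u)^2}.
$$

Summing over $j$, the last approximation, denoted by $g_i$, satisfies

$$
\|g_i-\Phi_{\theta_i}\circ T^{-1}\|_\infty\le K\delta^{1/5},\qquad |g_i(u)|\le KR^2e^{9(\operatorname{Im}u)^2}. \tag{B.5}
$$

Every fixed derivative of $g_i$ is $O(R^2)$ on the real line. Put $f_i=g_i'$.

**Step 3: an exact comparison pair.** Set $\tau=\delta^{1/500}$ and $\Omega=\Phi_{\theta_2}\circ\Phi_{\theta_1}^{-1}$. At real points where $0<g_1<1$, define

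$$
S=\Phi^{-1}\circ g_1,\qquad g_2^*=\Omega\circ g_1,\qquad f_2^*=(g_2^*)'.
$$

Let $\varphi_*$ be the derivative of $x\mapsto\Phi_{\theta_2}(\mu_1+\sigma_1x)$. Then $f_1=\varphi(S)S'$ and $f_2^*=\varphi_*(S)S'$. Moreover,

$$
\log\frac{\varphi_*(x)}{\varphi(x)}=\text{constant}+\alpha x-\frac\beta2x^2,\qquad
\alpha=\frac{\sigma_1(\mu_2-\mu_1)}{\sigma_2^2},\quad\beta=\frac{\sigma_1^2}{\sigma_2^2}-1,
$$

and Step 1 gives $R^{-K}\le\alpha^2+\beta^2\le R^K$.

The derivative $\Omega^{(j)}\{\Phi(x)\}$ is $\varphi_*(x)/\varphi(x)^j$ times a polynomial with coefficients at most $R^K$. Hence $|\Omega^{(j)}|\le\tau^{-j-1}$ on $[\tau/4,1-\tau/4]$ for $1\le j\le8$.

Suppose $\tau\le g_1(u)\le1-\tau$. On an interval of length $\tau^{11}$ about $u$, the function $g_2-g_2^*$ is $O(\tau^{98})$ and its eighth derivative is $O(\tau^{-10})$. By (B.3),

$$
|(f_2-f_2^*)^{(j)}(u)|\le K\tau,\qquad0\le j\le6. \tag{B.6}
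$$

If instead $g_1(u)<\tau$, then (B.5) and the monotonicity of $\Phi_{\theta_1}\circ T^{-1}$ give $|g_1|\le2\tau$ on $(-\infty,u]$. Taking $l=\sqrt\tau$ in (B.3) gives

$$
|f_1(u)|\le KR^2\sqrt\tau. \tag{B.7}
$$

The same bound holds when $g_1(u)>1-\tau$.

On bounded intervals, $S=(F^{-1}\circ\tilde F-\mu_1)/\sigma_1+O(\delta^{1/5})$, and its fixed derivatives are at most $R^K$. Enlarge $I$ by a bounded amount so that it has length at least 1 and contains a zero $u_0$ of $S$. By (B.3), the first four derivatives of $S$ are bounded on $I$, and $S'\ge c$ there. Also, (B.6) holds throughout $I$.

**Step 4: rational formulas for $S^2$ and $e^{-S^2}$.** Consider the following rational expressions in two functions and their derivatives:

$$
D=\frac{f_2'}{f_2}-\frac{f_1'}{f_1},\qquad
\Psi=\frac1D\Big(\frac{f_1'}{f_1}-\frac{D'}D\Big),\qquad
\Psi_1=\frac{\Psi'}D,\qquad
\Gamma=\beta^2\Psi_1+(1-\beta\Psi)^2 .
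$$

Evaluate them first at the exact pair $(f_1,f_2^*)$. Write $A=\alpha-\beta S$ and $q=\alpha S-\beta S^2/2$. Differentiation gives

$$
D=AS',\qquad\Psi=-\frac SA+\frac\beta{A^2},\qquad\Psi_1=-\frac\alpha{A^3}+\frac{2\beta^2}{A^4},\qquad
\Gamma A^4=\alpha^2A^2-3\alpha\beta^2A+3\beta^4 .
$$

In particular, $\Gamma A^4\ge c(\alpha^2A^2+\beta^4)$. Substitution verifies the following identities, including when $\alpha=0$ or $\beta=0$:

$$
A^2=\frac{\alpha^2-3\beta^2(1-\beta\Psi)}\Gamma,\qquad
q=\frac{\alpha^2(\beta\Psi_1-2\Psi+\beta\Psi^2)+3\beta(1-\beta\Psi)}{2\Gamma},
$$

$$
\alpha S=\Psi A^2+2q-\beta,\qquad
S^2=\frac{(\alpha S)^2+2\beta(\alpha S-q)}{\alpha^2+\beta^2},\qquad
\frac{e^{-S^2}}{2\pi}=\frac{f_1^2A^2}{D^2}.
$$

Read in order, they express $S^2$ and $e^{-S^2}$ rationally in the pair and its first three derivatives.

Take $B=(f_1^2f_2^2D)^k\Gamma^2$, with $k$ a large absolute integer, as a common denominator. We obtain polynomials $U,V,B$ in the pair and its first three derivatives. They have bounded degree and coefficients at most $R^K$, and each is divisible by $f_1$. At the exact pair,

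$$
U/B=-S^2,\qquad V/B=e^{-S^2}/(2\pi). \tag{B.8}
$$

Thus the expression $\mathcal P$ in Lemma 2 vanishes at the exact pair. This extends by continuity across the isolated zeros of the denominators. As a differential polynomial, $\mathcal P$ is divisible by $f_1$.

**Step 5: conclusion.** Now evaluate $U,V,B,\mathcal P$ at the entire pair $(f_1,f_2)$. By (B.5) and Cauchy's estimates, they are bounded by $R^Ke^{K(\operatorname{Im}u)^2}$. By (B.6) and (B.7), $|\mathcal P|\le R^K\sqrt\tau$ on the whole real line. The three-lines theorem then gives $|\mathcal P|\le e^{-aR^2}$ on $|\operatorname{Im}u|\le aR$, for a constant $a>0$.

Since $S$ is bounded and $S'\ge c$ on $I$, some $u_*\in I$ has $|A(u_*)|\ge c(|\alpha|+|\beta|)\ge R^{-K}$. At this point the exact pair has $\Gamma\ge R^{-K}$ and $f_1\ge c$. It also has $f_2^*\ge e^{-KR}$, because $|\theta_2|\le2\sqrt R$. Hence $|B(u_*)|,|V(u_*)|\ge e^{-KR}$ for the exact pair, and by (B.6) for the entire pair as well.

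Apply Lemma 2 centered at $u_*$. Off its exceptional set, replacing $f_2$ by $f_2^*$ changes $\{\log(V/B)\}'''$ by at most $\tau e^{KR\log R}=o(1/R)$. By (B.8), $|(S^2)'''|\le K/R$ on $I$ outside a set of measure $R^{-2}$. The fourth derivative of $S^2$ is bounded, so this holds on all of $I$.

Taylor's theorem at $u_0$ gives

$$
S(u)^2=(u-u_0)^2\{S'(u_0)^2+O(1/R)\}.
$$

Since $S'\ge c$, it follows that $S(u)=S'(u_0)(u-u_0)+O(1/R)$. Finally, $T^{-1}=\mu_1+\sigma_1S+O(\delta^{1/5})$ on $I$. This proves Proposition 1. ∎

#### B.3 | The risk bound

Given that they share a cell, $t_{i1}$ and $t_{i2}$ are exchangeable and each is uniform on $[0,1]$. Put $\Delta=\Phi_{\theta(t_{i1})}-\Phi_{\theta(t_{i2})}$. Then

$$
F_2(y)-E\widehat F_2(y)=\tfrac12E\{\Delta(x_1)\Delta(x_2)\mid\text{same cell}\},
$$

which is $O(J^{-2r})$ by (C1) and (C3). For $d=3$, the same identity holds with one more factor, bounded by 1.

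The summands in (3.1) form a Vapnik–Chervonenkis class whose envelope has $L^2$ norm $\sqrt J$. The expected supremum of their centered average is therefore $O(\sqrt{J/n})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Let $\Delta_n$ be the supremum distance between the true and fitted functions $F_d$. It is at most $2\|\widehat F_d-F_d\|_\infty+1/n$, so

$$
E\Delta_n\le Kn^{-2r/(4r+1)}. \tag{B.9}
$$

Let $G$ and $\tilde G$ be the laws of $\theta(t)$ in the true and fitted models, and let $T=\widehat H_2\circ H^{-1}$. Condition (C2) implies $E|\theta|^2\le M^2$. By Markov's inequality, (B.2) holds with $\delta=n^{-r/(4r+1)}$, except on an event of probability $O(\delta)$.

When (B.2) holds, (B.4) places $T([-1,1])$ in a fixed interval, and Proposition 1 bounds the loss by $K/\sqrt{\log n}$. Otherwise the loss is at most 1. This proves the upper bound.

The lower bound follows from Theorem 1, since $n^{-3/\sqrt C}\ge e^{-3}$ when $C\ge(\log n)^2$. ∎

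### Appendix C | Proof of Theorem 3

Call $X$ a *matched triple* if it is generated as follows. Draw at random a number $\sigma\ge1/2$ and a distribution $\nu$, possibly dependent. Then draw $U,U'$ independently from $\nu$, and set

$$
X=(U+\sigma\varepsilon_1,\ U+\sigma\varepsilon_2,\ U'+\sigma\varepsilon_3)
$$

with independent standard normal errors. We also require $Ee^{X_1^2/M^2}\le2$.

**Proposition 2.** *Let $X,Z$ be matched triples, and let $T$ be an increasing bijection of $\mathbb R$, applied coordinatewise. Suppose the joint distribution functions of $T(X)$ and $Z$ differ by at most $\delta=e^{-R^2}$. There is $K=K(M)$ such that, if $R\ge K$,*

$$
\inf_{a,b}\sup_{|x|\le1}|aT(x)+b-x|\le R^K\delta^{1/4}.
$$

*Proof.* Let $F,\tilde F$ be the marginal distribution functions, with densities $f,\tilde f$. Replace $T$ by $\tilde F^{-1}\circ F$. As in (B.4), this changes $T$ by $O(\delta)$ on $[-1,1]$. The joint distribution functions now differ by at most $4\delta$, and the marginals agree exactly. The derivative $\rho=T'=f/(\tilde f\circ T)$ is bounded above and below on $[-1,1]$.

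Put $\tau=\sqrt\delta$ and

$$
k(z)=\frac{\tilde f(z)}{\max[f\{T^{-1}(z)\},\tau]},\qquad
\chi=(k\circ T)\rho=\min(f/\tau,1).
$$

Because $f$ is Lipschitz, $f(x)^2\le K\Pr(|X_1|\ge|x|)$. Hence $\{f\ge\tau\}\subset[-KR,KR]$. On this set, $|f'|\le KRf$, as follows by splitting the normal mixture at $|x-\mu|=2R\sigma$. The density $\tilde f$ has bounded total variation. Therefore the supremum and total variation of $k$ are at most $KR^2/\tau$. The sub-Gaussian bound also gives $E\{1-\chi(X_1)\}\le KR\tau$.

Define

$$
\Upsilon(z)=(z_1-z_2)^2k(z_3)-(z_1-z_2)\int_{z_2}^{z_1}k .
$$

Stein's (1981) identity states that $\operatorname{Cov}\{N,h(N)\}=\sigma^2Eh'(N)$ for a normal variable $N$ with variance $\sigma^2$. Given the pair $(\sigma,\nu)$ that generates $Z$, both terms of $\Upsilon(Z)$ have expectation $2\sigma^2E\{k(Z_1)\mid\sigma,\nu\}$. Thus $E\Upsilon(Z)=0$.

Clipping $z_1,z_2$ to $[-KR,KR]$ changes $E\Upsilon(Z)$ and $E\Upsilon\{T(X)\}$ by $O(\delta/\tau)$. The clipped function is a sum of boundedly many products of univariate functions of bounded variation. Integration by parts gives

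$$
E\Upsilon\{T(X)\}\le R^K\delta/\tau=R^K\tau. \tag{C.1}
$$

For a lower bound, let $E^\circ$ denote expectation given the pair $(\sigma,\nu)$ that generates $X$. Abbreviate $E^\circ h(X_1)$ to $E^\circ h$. Apply the inequality $\operatorname{Var}h(N)\ge\sigma^2\{Eh'(N)\}^2$ (Cacoullos, 1982) conditionally on $U$, and then Jensen's inequality. This gives

$$
E^\circ\{T(X_1)-T(X_2)\}^2\ge2\sigma^2(E^\circ\rho)^2 .
$$

Since $\chi\le1$ and $T$ is increasing, the subtracted term of $\Upsilon\{T(X)\}$ is at most $\{T(X_1)-T(X_2)\}(X_1-X_2)$. By Stein's identity, this bound has conditional expectation $2V$, where $V=\sigma^2E^\circ\rho$. As $X_3$ is conditionally independent of $(X_1,X_2)$,

$$
E^\circ\Upsilon\{T(X)\}\ge2V\{E^\circ\rho\;E^\circ(\chi/\rho)-1\}. \tag{C.2}
$$

Put $\Lambda=\log\{\rho(X_1)/\rho(X_3)\}$. Symmetrizing in $X_1$ and $X_3$,

$$
\begin{aligned}
E^\circ\rho\;E^\circ(\chi/\rho)&\ge E^\circ\{\chi(X_1)\chi(X_3)\cosh\Lambda\}\\
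&\ge1-2E^\circ(1-\chi)+\tfrac12E^\circ\{\chi(X_1)\chi(X_3)\Lambda^2\}.
\end{aligned} \tag{C.3}
$$

Now $V\le E^\circ\{X_1^2+T(X_1)^2\}$, so $Ee^{V/(2M^2)}\le2$. Splitting at $V=KR^2$ shows that $E\{VE^\circ(1-\chi)\}\le R^K\tau$.

With probability at least $1/2$, we have $E^\circ X_1^2\le2M^2$. On that event, the conditional density of $X_1$ is bounded below on $[-1,1]$, and $V\ge c$. Also, $\chi=1$ on $[-1,1]$. Combining (C.1)–(C.3) gives

$$
\int_{-1}^1\!\int_{-1}^1\{\rho(x)-\rho(x')\}^2\,dx\,dx'\le R^K\tau .
$$

Hence $T$ is within $R^K\tau^{1/2}$ of an affine function on $[-1,1]$, and the slope of that function is bounded below. ∎

For part (a), $F_3$ is, on the latent scale, the distribution function of a matched triple. Here $\nu$ is the law of $W(t)$ for uniform $t$, given the subject.

For part (b), multiply $F_2(y_1,y_2)$ by its marginal at $y_3$. Because the error variance is common, the product is again the distribution function of a matched triple on the latent scale. Now $\sigma$ is fixed and $\nu$ is the unconditional law of $W(t)$. The true and fitted products differ by at most $2\Delta_n$.

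In both cases, Proposition 2 and $L\le1$ give $L\le K_p\Delta_n^p$ for every $0<p<1/4$. Jensen's inequality and (B.9) bound the risk by $K_pn^{-2rp/(4r+1)}$. Taking $p=\gamma(4r+1)/(2r)$ proves Theorem 3. ∎
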